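\documentclass[11pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\renewcommand{\hat}{\widehat}

\begin{document}
\title{A Square-Root Law for Early Stopping of the\\ Conformal Lasso Homotopy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The conformal prediction set of the Lasso can be traced by a piecewise linear homotopy that starts at the point prediction. A natural shortcut is to stop when the homotopy first leaves the set. This discards all but one connected component, and the coverage guarantee no longer applies. We ask how much coverage is lost if the fits along the homotopy have at most $s$ nonzero coefficients. For $n$ independent and identically distributed observations in dimension $p$, with no condition on the design or the noise, the loss is at most of order $\{s\log(ep/s)/n\}^{1/2}$. Although a fixed set of $s$ variables would cost only $O(s/n)$, the square root is necessary: for polynomial $p$ the bound is sharp up to a logarithmic factor once $s\ge \sqrt n\log n$. For very sparse fits, a coding argument gives a better bound, which is quadratic in $s$. The results also separate independence from exchangeability. For exchangeable data the coverage can tend to zero while the fits have only two nonzero coefficients.
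\end{abstract}

\section{Introduction}

Conformal prediction builds a prediction set by testing each candidate value of the next response. The candidate is appended to the sample, the model is fitted again, and the candidate is kept unless its residual is among the largest $\alpha$ fraction. The set covers with probability at least $1-\alpha$ whenever the data are exchangeable \citep{VGS05,LGRTW18}. This is particularly valuable for the Lasso, whose other inferential guarantees usually need conditions on the design.

The price is computation. \citet{Lei19} showed that the Lasso solution is piecewise linear in the candidate value, so the set can be found exactly by a homotopy starting at the point prediction. The set is a union of intervals. It is a single interval if a cross leverage condition holds for every active set on the path. In the high dimensional experiments of that paper (Section~4.1 of the 2017 arXiv version), the homotopy is followed only to the two ends of the interval containing the point prediction. We call this \emph{early stopping}. Its reported coverage is close to nominal. However, the validity of the full set does not pass to a subset, and the leverage condition concerns the part of the path that was skipped.

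Later work has approached this issue from several directions. Homotopies for more general losses were developed by \citet{NT19} and \citet{GNH23}. \citet{NT23} locate the end points by bisection, assuming that the set is an interval. \citet{VSMX19} prove monotonicity of conformal ranks for least squares under a leverage condition or after studentization, and \citet{Feng26} proves star-shapedness for certain scores without covariates. Other shortcuts obtain guarantees from a stability bound \citep{Ndiaye22} or from a correction involving $n$ additional fits \citep{BZB26}. These results do not bound the coverage of early stopping for the Lasso with an arbitrary design.

What one does observe while running the homotopy is that the fits are sparse. In this paper we ask whether sparsity alone justifies stopping. Let $\hat C_0$ be the early stopped interval and $Y$ the new response. Let $E_s$ be the event that the Lasso has an $s$-sparse solution at every candidate between the point prediction and $Y$. The worst-case loss of coverage is
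\[
\Lambda(n,p,s)=\sup\big\{P(Y\notin\hat C_0,\ E_s)-\alpha\big\},
\]
where the supremum is over all iid sampling distributions. A count of leverage scores suggests that $\Lambda$ has order $s/n$. We show that this is false. For $\log^5 n\le s\le n/\log^2 n$ and $n^4\le p\le n^{O(1)}$, our results give, up to logarithmic factors,
\begin{equation}\label{eq:summary}
\min\Big\{\frac{s^{3/2}}{n},\sqrt{\frac sn}\Big\}\ \lesssim\ \Lambda(n,p,s)\ \lesssim\ \min\Big\{\frac{s^{2}}{n},\sqrt{\frac sn}\Big\}.
\end{equation}
In particular, for $s\ge\sqrt n\log n$ the loss is of order $\sqrt{s/n}$ to within a factor $\sqrt{\log n}$.

The analysis has three further consequences.
\begin{enumerate}
\item For arbitrary $p$, early stopping is asymptotically valid whenever the fits are $s$-sparse and $s\log(ep/s)=o(n)$. No eigenvalue, moment or model assumption is needed.
\item Continuing the search by a margin determined by the current active set size restores nominal coverage, even conditionally on the training sample.
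\item Independence matters. For the full conformal set, exchangeability is as good as independence. For early stopping it gives no protection at all, even when $s=2$ and $p=n$.
\end{enumerate}

Section~\ref{sec:background} defines early stopping. Section~\ref{sec:upper} proves the two upper bounds, and Section~\ref{sec:examples} gives the worst-case examples. Section~\ref{sec:discussion} describes what remains open.

\section{Background}\label{sec:background}

\subsection{Conformal prediction with Lasso}

Fix $\lambda>0$ and $\alpha\in(0,1/2]$, and put $N=n+1$ and $k=\lfloor\alpha N\rfloor$. The training sample is $(x_j,y_j)_{j=1}^n$ with $x_j\in\mathbb R^p$, and the test point is $(x_N,Y)$. A vector is \emph{$s$-sparse} if it has at most $s$ nonzero entries, where $1\le s\le p$. Define
\[
V(x,y)=\min_\beta\Big\{\frac12\sum_{j=1}^n(y_j-x_j'\beta)^2+\frac12(y-x'\beta)^2+\lambda\|\beta\|_1\Big\}.
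\]
A minimizer in $V(x_N,y)$ is called a \emph{solution at $y$}. Its residuals are $r_1(y),\dots,r_N(y)$, where the last one uses the response $y$. The optimality condition is
\begin{equation}\label{eq:kkt}
\sum_{j=1}^N r_j(y)x_j\in \mathcal K(\beta):=\{v:\|v\|_\infty\le\lambda,\ v_l=\lambda\,{\rm sign}(\beta_l)\text{ if }\beta_l\ne0\}.
\end{equation}
The set $\mathcal K(\beta)$ depends only on the sign vector of $\beta$. As a subdifferential, it is monotone:
\begin{equation}\label{eq:mono}
(v_2-v_1)'(\beta_2-\beta_1)\ge0\quad\text{for all }v_1\in \mathcal K(\beta_1),\ v_2\in \mathcal K(\beta_2).
\end{equation}
The conformal prediction set is
\[
\hat C=\{y:R(y)>k\},\qquad R(y)=\#\{j\le N:|r_j(y)|\ge|r_N(y)|\}.
\]
Ties are resolved in favor of inclusion, so $P(Y\notin \hat C)\le k/N\le\alpha$ under exchangeability.

\subsection{The homotopy and early stopping}

We need one property of the homotopy. It is the firm nonexpansiveness of proximal maps \citep{Moreau65}, applied to a change in one response.

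\begin{lemma}\label{lem:firm}
Let $\beta_1,\beta_2$ be solutions at candidates $t_1\le t_2$. Put
\[
\Delta=r_N(t_2)-r_N(t_1),\quad z=x_N'(\beta_2-\beta_1),\quad Q=\sum_{j=1}^n\{r_j(t_2)-r_j(t_1)\}^2 .
\]
Then $\Delta\ge0$, $z\ge0$ and $Q\le\Delta z$.
\end{lemma}

\begin{proof}
Substituting \eqref{eq:kkt} into \eqref{eq:mono} gives $\Delta z-Q\ge0$. Thus $\Delta z\ge0$, and also $\Delta+z=t_2-t_1\ge0$.
\end{proof}

Taking $t_1=t_2$ shows that the residuals do not depend on the choice of solution. Let $\hat y$ be the prediction at $x_N$ of a Lasso fit to the training sample. That fit is also a solution at $\hat y$, as observed by \citet{Lei19}. So $r_N$ is nondecreasing and vanishes at $\hat y$, and $\hat y\in\hat C$.

\begin{definition}
The \emph{early stopped interval} $\hat C_0$ is the connected component of $\hat C$ containing $\hat y$. A candidate $y$ \emph{cuts off} $Y$ if $R(y)\le k$ and $r_N(y)(Y-y)\ge0$.
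\end{definition}

Since $R(y)\le k$ forces $r_N(y)\neq0$, a candidate cuts off $Y$ exactly when it lies outside $\hat C$ and between $\hat y$ and $Y$. Here and below, ``between'' includes the end points. Hence $Y\notin\hat C_0$ if and only if some candidate cuts off $Y$.

\begin{remark}\label{rem:fixed}
Suppose only $s$ fixed variables are available. If $Y\in\hat C\setminus\hat C_0$, some training residual overtakes the test residual between a cutting candidate and $Y$. Then $Q>\Delta^2$ in Lemma~\ref{lem:firm}, so $z^2>Q$. The test point therefore has leverage above $1/2$, the threshold that appears in \citet{VSMX19}. At most $2s$ of the $N$ points have such leverage, so the loss is at most $2s/N$. This count fails when the variables are selected, because each of the $N$ possible test points has its own homotopy and its own active sets.
\end{remark}

\section{Coverage of early stopping along a sparse homotopy}\label{sec:upper}

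In this section the $N$ data points are iid, and $C,C_1,C_2$ denote universal constants. We use the standard fact that $M$ affine functions on $\mathbb R^d$ have at most
\begin{equation}\label{eq:signs}
\sum_{j\le d}2^j\binom Mj\le(2M+1)^d
\end{equation}
sign patterns in $\{-,0,+\}^M$. The sum is also at most $(2eM/d)^d$ when $M\ge d$.

\subsection{A square-root bound}

Let $(\tilde X,\tilde Y)$ be a further independent observation. The largest amount by which an $s$-sparse fit can overfit the training sample is
\[
e_s=\sup_{\|\beta\|_0\le s,\ t\ge0}\Big\{P\big(|\tilde Y-\tilde X'\beta|\ge t\big)-\frac1n\sum_{j=1}^n\mathbf 1\big(|y_j-x_j'\beta|\ge t\big)\Big\}.
\]

\begin{theorem}\label{thm:root}
Let $M_s$ be the event that $Y$ is cut off by a candidate at which there is an $s$-sparse solution. Then $P(M_s\mid\text{training sample})\le\alpha+e_s$, and
\[
\Lambda(n,p,s)\le C\sqrt{\frac{s\log(ep/s)}{n}} .
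\]
\end{theorem}

\begin{remark}
Sparsity is needed only at the candidates where the search stops, and there it is observed. The theorem applies equally to an interval whose end points are rejected candidates on the two sides of $\hat y$, found for example by bisection.
\end{remark}

\begin{remark}
Uniform convergence does not give the result directly, because the fit and the threshold at a stopping point both depend on $x_N$. The proof removes this dependence by comparing optimal values. Bounds conditional on the training sample are false for general conformal methods \citep{BB23}, and were obtained under algorithmic stability by \citet{LB23}.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:root}]
Condition on the training sample, so that $V$ is a fixed function. Put $G(v)=P\{V(\tilde X,\tilde Y)\ge v\}$. Since the test point has the same law as $(\tilde X,\tilde Y)$,
\begin{equation}\label{eq:unif}
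P\{G(V(x_N,Y))\le a\}\le a\quad\text{for every }a\ge0 .
\end{equation}

Suppose $y$ cuts off $Y$ and $\beta$ is an $s$-sparse solution at $y$. The function $V(x_N,\cdot)$ is convex and is minimized at $\hat y$, so $V(x_N,y)\le V(x_N,Y)$. If $|\tilde Y-\tilde X'\beta|<|r_N(y)|$, then using $\beta$ in the definition of $V(\tilde X,\tilde Y)$ gives $V(\tilde X,\tilde Y)<V(x_N,y)$. Therefore
\begin{equation}\label{eq:G}
G(V(x_N,Y))\le P\big\{|\tilde Y-\tilde X'\beta|\ge|r_N(y)|\big\}\le\frac{R(y)-1}{n}+e_s ,
\end{equation}
where the probability is over $(\tilde X,\tilde Y)$ only. As $(k-1)/n\le\alpha$, the first claim follows from \eqref{eq:unif}.

By the sign pattern bound, the sets $\{(x,y):|y-x'\beta|\ge t\}$ with $s$-sparse $\beta$ have at most $(ep/s)^s(4em/s)^{s+1}$ traces on $m\ge s$ points. Their VC dimension is thus $O\{s\log(ep/s)\}$. For a class of VC dimension $d$, the expected uniform deviation of the empirical measure is $O(\sqrt{d/n})$ \citep[Theorem~8.3.23]{Vershynin18}. This bounds $Ee_s$. Finally, $\{Y\notin\hat C_0\}\cap E_s\subseteq M_s$.
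\end{proof}

\subsection{A corrected stopping rule}

Inequality \eqref{eq:G} says how much further the search should go. For $\delta\in(0,1)$ and a sufficiently large universal $C$, let
\[
\gamma_s=C\sqrt{\frac{s\log(ep/s)+\log(1/\delta)}{n}} .
\]
Let $s(y)$ be the number of nonzero coefficients of the current solution, or $1$ if there are none.

\begin{corollary}\label{cor:rule}
On each side of $\hat y$, stop at any candidate satisfying $R(y)-1\le n(\alpha-\gamma_{s(y)})$, or at infinity if none is found. With probability at least $1-\delta$ over the training sample, the interval between the two stopping points has conditional coverage at least $1-\alpha$.
\end{corollary}

\begin{proof}
Changing one observation changes $e_s$ by at most $1/n$. Apply the bounded differences inequality with failure probability $\delta2^{-s}$ for each $s$. With probability at least $1-\delta$ we get $e_s\le\gamma_s$ for all $s$. If $Y$ is outside the interval, a stopping point lies between $\hat y$ and $Y$. The argument for \eqref{eq:G} then gives $G(V(x_N,Y))\le\alpha$, and \eqref{eq:unif} completes the proof.
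\end{proof}

\subsection{Is the loss smaller for very sparse fits?}

Theorem~\ref{thm:root} never gives a loss below $n^{-1/2}$. The next result does. It improves on Theorem~\ref{thm:root} when $s\log(pN)$ is below $n^{1/3}$ by a logarithmic factor.

\begin{theorem}\label{thm:quad}
If $\tau=\{s\log(pN)\}^2/N\le1$, then $\Lambda(n,p,s)\le C\tau\log(2/\tau)$.
\end{theorem}

\begin{remark}
A point that is cut off despite having a comfortable rank turns out to be indispensable to the optimality condition. Its presence can then be inferred from the other points, which shortens the description of the sample. The coding step is adapted from the satisfiability coding lemma of \citet{PPZ99}, and we combine it with the double sample of \citet{VC71}.
\end{remark}

For a set $S$ of points, write $\|b\|_S^2=\sum_{j\in S}(x_j'b)^2$.

\begin{definition}
Let $\beta$ be a Lasso solution for the sample $S$, with residuals $r_j$. A point $i\in S$ is \emph{$m$-critical} if there is a $2s$-sparse $b$ such that
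\begin{equation}\label{eq:crit}
\sum_{j\in S\setminus i}r_jx_j'b-v'b>\sqrt m\,|r_i|\,\|b\|_{S\setminus i}\quad\text{for every }v\in \mathcal K(\beta).
\end{equation}
\end{definition}

\begin{lemma}\label{lem:crit}
Let $\beta$ be an $s$-sparse solution at $Y$. If $M_s$ occurs and $R(Y)\ge k+m$ for an integer $m\ge1$, then the test point is $m$-critical.
\end{lemma}

\begin{proof}
Let $y$ cut off $Y$, let $\beta^*$ be an $s$-sparse solution at $y$, and put $b=\beta^*-\beta$. Changing the signs of all responses if necessary, assume $\hat y<y<Y$. Apply Lemma~\ref{lem:firm} to $y$ and $Y$.

At least $m$ training points satisfy $|r_j(y)|<r_N(y)$ and $|r_j(Y)|\ge r_N(y)+\Delta$. Hence $m\Delta^2<Q\le\Delta z$. It follows that $\Delta>0$, that $Q>\Delta\sqrt{mQ}$, and that $z>\sqrt{mQ}$. For $v\in \mathcal K(\beta)$, \eqref{eq:kkt} and \eqref{eq:mono} give $v'b\le\sum_{j\le N}r_j(y)x_j'b$. The left side of \eqref{eq:crit} is therefore at least
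\[
Q+r_N(y)z>\{\Delta+r_N(y)\}\sqrt{mQ}=\sqrt m\,r_N(Y)\sqrt Q .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quad}]
Draw an indexed collection $W$ of $2N$ iid points, and let the sample be a uniformly random $N$-subset $S$ of $W$. Condition on $W$ and put $L=s\log(pN)$.

\emph{Step 1: labels and representative samples.}
Each $s$-sparse $\beta$ orders $W$ by decreasing $|y_j-x_j'\beta|$, with ties broken by index. A \emph{label} consists of the sign vector and the order of such a $\beta$, an interval $I$ of that order, and an integer $m\le N$. Let $\mathcal V$ consist of all these intervals and all sets $\{j\in W:|x_j'b|>t\}$ with $2s$-sparse $b$ and $t\ge0$. By \eqref{eq:signs}, there are at most $e^{C_1L}$ labels and at most $e^{C_1L}$ members of $\mathcal V$.

Put $w=\lceil C_2L\rceil$, with $C_2$ so large that
\[
w\ge\max(s,64),\qquad e^{C_1L-w/8}\le 1/N,\qquad 2(2N+1)e^{C_1L}2^{-w}\le 1/N .
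\]
Call $S$ \emph{representative} if $|A|\le\max(w,4|A\cap S|)$ for all $A\in\mathcal V$. The inequality of \citet{Hoeffding63} for sampling without replacement gives $P(|A\cap S|\le|A|/4)\le e^{-|A|/8}$. So $S$ is representative with probability at least $1-1/N$.

Suppose $S$ is representative, $i\in S$, and $b$ is $2s$-sparse. Let $H$ consist of the $w+3$ points of $W\setminus S$ with the largest $|x_j'b|$, or all of them if there are fewer. For $A=\{j:|x_j'b|>t\}$ we have $|A\setminus S|\le3|A\cap(S\setminus i)|+w+3$, and hence $|A\setminus(S\cup H)|\le3|A\cap(S\setminus i)|$. Integrating against $2t\,dt$ gives
\begin{equation}\label{eq:light}
\|b\|^2_{W\setminus(S\cup H)}\le3\|b\|^2_{S\setminus i}.
\end{equation}

\emph{Step 2: a random set of hidden points.}
Fix a label with $m\ge w$. Let $\mathcal F$ be the family of representative $N$-subsets $S$ with $|I\cap S|\le m$ that have an $s$-sparse solution $\beta_S$ with the given sign vector and order, for which at least $128w^2$ points of $I\cap S$ are $m$-critical. We will show that
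\begin{equation}\label{eq:count}
|\mathcal F|\le2\cdot2^{2N-w}.
\end{equation}
We may assume that $\mathcal F$ is nonempty, so $|I|\le4m$.

For each $S\in\mathcal F$, fix $\beta_S$ and $128w^2$ such critical points. For each of these points $i$, fix a vector $b$ satisfying \eqref{eq:crit} and its set $H=H_{S,i}$. Let $h_j$, $j\in S$, be the leverage scores of the design of $S$ restricted to the support of $\beta_S$. Their sum is at most $s$.

Form $U\subseteq I$ by including each point independently with probability $1/(32w)$. Call $U$ \emph{good for $S$} if
\begin{enumerate}
\item[(a)] $|U|\le m/16$;
\item[(b)] $\sum_{j\in U\cap S}h_j\le1/2$;
\item[(c)] at least $w$ of the chosen critical points satisfy $i\in U$ and $H_{S,i}\cap U=\emptyset$.
\end{enumerate}
By Markov's inequality, (a) and (b) fail with probabilities at most $2/w$ and $1/16$. The number of chosen critical points in $U$ is binomial with mean $4w$, so by Chebyshev's inequality it is below $2w$ with probability at most $1/w$. The number of these with $H_{S,i}\cap U\ne\emptyset$ has mean at most $(w+3)/8$, so it exceeds $w$ with probability at most $1/7$. Thus $U$ is good for $S$ with probability at least $1/2$.

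\emph{Step 3: critical points can be decoded.}
Let $U$ be good for $S\in\mathcal F$, and let $i$ be as in (c). Suppose $T\in\mathcal F$ agrees with $S$ outside $U$ and at all points that precede $i$ in the order. We claim that $i\in T$.

Suppose not. Put $r_j=y_j-x_j'\beta_S$ for all $j\in W$. Let $D$ be the symmetric difference of $S$ and $T$, and put $\xi_j=r_j$ on $T\setminus S$ and $\xi_j=-r_j$ on $S\setminus T$. No point of $D\subseteq U$ precedes $i$, so (a) gives
\[
\|\xi\|_2\le\rho:=\sqrt m\,|r_i|/4 .
\]
Let $d=\beta_T-\beta_S$, and let $v_S,v_T$ be the vectors in \eqref{eq:kkt} for the two samples. Then
\begin{equation}\label{eq:vT}
v_T=v_S+\sum_{j\in D}\xi_jx_j-\sum_{j\in T}x_jx_j'd .
\end{equation}
The two solutions have the same sign vector. Hence $v_T\in \mathcal K(\beta_S)$ and $(v_T-v_S)'d=0$. Also $d$ is supported on the support of $\beta_S$, so (b) gives $\|d\|_{S\setminus T}^2\le\|d\|_S^2/2$. This implies $\|d\|_D\le\|d\|_T$. Multiplying \eqref{eq:vT} by $d$ now yields $\|d\|_T^2\le\rho\|d\|_D$, and so $\|d\|_T\le\rho$.

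Take $v=v_T$ in \eqref{eq:crit}. By \eqref{eq:vT} and $\xi_i=-r_i$, the left side equals
\[
-\sum_{j\in D\setminus i}\xi_jx_j'b+\sum_{j\in T}(x_j'd)(x_j'b)\le2\rho\|b\|_{(S\cup T)\setminus i}\le4\rho\|b\|_{S\setminus i}.
\]
The last step uses \eqref{eq:light}, since $T\setminus S\subseteq U$ avoids $H_{S,i}$. This contradicts \eqref{eq:crit} and proves the claim.

\emph{Step 4: counting.}
Fix $U$ and generate a subset of $W$ as follows. Decide membership outside $U$ by fair coins. Then go through $U$ in order. If exactly one decision is compatible with some member of $\mathcal F$, take it, and otherwise toss a fair coin. By Step~3, every $S\in\mathcal F$ for which $U$ is good is generated with probability at least $2^{w-2N}$. There are therefore at most $2^{2N-w}$ such $S$. Averaging over $U$ proves \eqref{eq:count}.

Since $\binom{2N}{N}\ge4^N/(2N+1)$, a union bound shows that, with probability at least $1-2/N$, the sample is representative and belongs to none of the families $\mathcal F$. Consider such a sample. Call $i\in S$ \emph{lost} if $S$ has an $s$-sparse solution and $M_s$ occurs with $i$ as the test point. If any point is lost, fix such a solution and list $S$ in its order.

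For $m=w^2,2w^2,4w^2,\dots$, a lost point in positions $k+m+1,\dots,k+2m$ has $R(Y)>k+m$, so it is $m$-critical by Lemma~\ref{lem:crit}. Taking $I$ to be the interval of $W$ spanned by these positions, we see that fewer than $128w^2$ of them are lost. The total number of lost points is at most
\[
k+w^2+128w^2\{1+\max(0,\log_2(N/w^2))\}.
\]
By symmetry, $P(Y\notin\hat C_0,E_s)$ is at most the expected fraction of lost points. As $w^2/N$ is of order $\tau$, the theorem follows.
\end{proof}

\section{Worst-case examples}\label{sec:examples}

\subsection{A reduction to nonnegative least squares}

Both examples are easier to describe for the problem
\begin{equation}\label{eq:nnls}
\min_{\beta\ge0}\ \frac12\sum_j(y_j-x_j'\beta)^2-c'\beta .
\end{equation}
Call $g=c+\sum_jr_jx_j$ the vector of \emph{gains}. A vector $\beta\ge0$ solves \eqref{eq:nnls} if and only if $g\le0$, with equality on the support of $\beta$. All solutions have the same residuals, and hence the same gains.

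\begin{lemma}\label{lem:anchor}
Let $\beta$ solve \eqref{eq:nnls}. Replace each point by $((0,x_j),\kappa y_j)$, and add $m\ge1$ copies of the \emph{anchor} point $((1,\mathbf 1+\kappa c/\lambda),\lambda+1)$. For small $\kappa>0$, the Lasso on these data has a solution $(\beta_0,\kappa\beta)$, with residuals $\kappa r_j$ at the original points. The required size of $\kappa$ depends only on $\lambda$, $c$ and bounds on $\beta$ and $g$.
\end{lemma}

\begin{proof}
Take $\beta_0=\lambda+1-\lambda/m-\kappa(\mathbf 1+\kappa c/\lambda)'\beta$, which is positive for small $\kappa$. Each anchor has residual $\lambda/m$. The vector in \eqref{eq:kkt} is then $(\lambda,\lambda\mathbf 1+\kappa g)$, which satisfies the optimality condition once $\kappa\|g\|_\infty\le2\lambda$.
\end{proof}

\subsection{Independent data}

\begin{theorem}\label{thm:lower}
For every $\alpha\in(0,1/2]$ there are $c_\alpha>0$ and $n_\alpha$ with the following property. Let $n\ge n_\alpha$, $\log^5n\le s\le n/\log^2n$, $p\ge n^4$ and $\lambda>0$. There is an iid sampling distribution for which $P(E_s)\ge1-O(\log n/n)$ and
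\[
P(Y\notin\hat C_0,\ E_s)\ge\alpha+c_\alpha\min\Big\{\frac{s^{3/2}}{n\log n},\sqrt{\frac sn}\Big\}.
\]
\end{theorem}

\begin{remark}
The population contains $2J$ blocks, each expected to contribute $w$ observations. A fraction of order $w^{-1/2}$ of the blocks contribute exactly $w$. Their members, of order $J\sqrt w$ in number, have nearly equal residuals close to the conformal threshold. Half of the blocks are \emph{sources} and half are \emph{targets}. Lowering one response in such a source block activates $w-1$ variables that isolate that point. These push the residuals of all such target blocks below its own. The fits use $O(J+w)$ variables, while the loss has order $J\sqrt w/n$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: the distribution.}
Put
\[
J=\lfloor s/9\rfloor,\qquad w=\Big\lfloor\min\Big\{\frac{\alpha N}{8J},\frac{J}{\log^2N}\Big\}\Big\rfloor,\qquad M=n^3 .
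\]
Then $w$ is at least a constant multiple of $\log^2N$. For $Z\sim{\rm Poisson}(w)$, let
\[
\nu=Jw\,P(Z=w),\qquad K=\big\lfloor k-\tfrac32\nu-2J\,E\{Z\mathbf 1(Z<w)\}\big\rfloor .
\]
Since $Jw\le\alpha N/8$, we have $0<K\le k$. Stirling's bound gives $\nu\ge J\sqrt w/e$. It suffices to obtain a loss of order $\nu/N$.

We describe the points of problem \eqref{eq:nnls} in terms of a small $\epsilon>0$. Constants in $O(\epsilon^j)$ may depend on $N$.
\begin{itemize}
\item There are $J$ source blocks and $J$ target blocks. An observation is a member of each with probability $w/N$. Source members have response $1$, and target members have response $1+\epsilon^2/4$.
\item There is one filler block, whose members have response $1-2\epsilon$. Source and filler members carry a \emph{tag}, uniform on $\{1,\dots,M\}$.
\item Each of the $2J+1$ blocks has a \emph{selector} point with response $1$. There is also a \emph{switch} point with response $0$, and the anchor of Lemma~\ref{lem:anchor}. Each of these $2J+3$ auxiliary points has probability $4\log N/N$.
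\item The remaining probability goes to the filler members.
\end{itemize}

Each source or target block has three variables called null, low and high. A source block also has a trap variable for each tag $a$, and a target block has one drop variable. The filler block has a cutoff variable for each $t\in\{1,\dots,M\}$. Every variable of a block equals $1$ on that block's selector. One slack variable belongs to no block. The other nonzero entries, and the vector $c$, are as follows.
\begin{center}
\begin{tabular}{|l|l|l|l|}
\hline
Variable & On members of its block & On the switch & Entry of $c$\\
\hline
null & $0$ & $0$ & $0$\\
low & $-2\epsilon$ & $0$ & $2\epsilon(w-1/4)$\\
high & $2\epsilon$ & $0$ & $-2\epsilon(w+1/4)$\\
trap $a$ & $\epsilon\{(w-1)\mathbf 1({\rm tag}=a)-1\}$ & $J$ & $\epsilon(1-\epsilon^2/8)$\\
drop & $\epsilon^2$ & $-1$ & $-\epsilon^2w(1+\epsilon^2)$\\
cutoff $t$ & $-4\epsilon(t-{\rm tag})_+$ & $0$ & $4\epsilon t(K+1/2)$\\
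slack & & $1$ & $0$\\
\hline
\end{tabular}
\end{center}
Lemma~\ref{lem:anchor} turns this into a Lasso distribution with fewer than $n^4$ variables. We pad it with zero columns.

For a given block, let $\sigma$ be the sum of the residuals of its members, and $\rho_a$ the sum over its members with tag $a$. Let $\Psi$ be the sum of the residuals of the copies of its selector, and $\Pi$ the corresponding sum for the switch. The gains are
\begin{align*}
g_{\rm null}&=\Psi,& g_{\rm slack}&=\Pi,\\
g_{\rm low}&=\Psi+2\epsilon(w-\tfrac14-\sigma),& g_{\rm high}&=\Psi+2\epsilon(\sigma-w-\tfrac14),\\
g_{\rm drop}&=\Psi+\epsilon^2\{\sigma-w(1+\epsilon^2)\}-\Pi,& g_{{\rm trap}\,a}&=\Psi+\epsilon\{1-\tfrac{\epsilon^2}8+(w-1)\rho_a-\sigma\}+J\Pi .
\end{align*}
The gains $g_t$ of the cutoff variables satisfy
\begin{equation}\label{eq:cutoff}
g_{t+1}-g_t=4\epsilon\Big(K+\frac12-\sum_{a\le t}\rho_a\Big).
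\end{equation}

\emph{Step 2: typical samples.}
Consider all $N$ observations. Call a source or target block \emph{balanced} if it has exactly $w$ members. Let $N_S$ and $N_T$ be the numbers of members of balanced source and balanced target blocks. Let $N_+$ be $K$ plus the number of members of source or target blocks with fewer than $w$ members. With probability $1-O(1/n)$:
\begin{enumerate}
\item[(i)] all tags are distinct, each auxiliary point occurs between $2$ and $20\log N$ times, and no source or target block has more than $2w$ members;
\item[(ii)] $|N_S-\nu|$, $|N_T-\nu|$ and $|N_+-(k-\frac32\nu)|$ are at most $\nu/10$.
\end{enumerate}
Indeed, a tag is repeated with probability at most $N^2/M$. For the other statements, first take a ${\rm Poisson}(N)$ sample size, which makes the counts independent. Poisson tail bounds give failure probability $O(N^{-2})$ in (i). The random part of each quantity in (ii) is a sum of at most $2J$ independent terms in $[0,w]$. By Hoeffding's inequality, (ii) fails with probability at most $6\exp(-c_0J/w)\le6\exp(-c_0\log^2N)$ for a universal $c_0>0$. Conditioning on the sample size being $N$ multiplies these probabilities by at most $e\sqrt N$.

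From now on assume (i) and (ii). Then there are more than $K$ filler members and at most $\nu/10$ anchors.

\emph{Step 3: the fit with the true responses.}
We specify a \emph{resting} solution for each block.

In a balanced block, give null the coefficient $1$. Then $\Psi=0$ and the members' residuals equal their responses. All other gains of the block are negative when $\Pi=0$.

In a block with $w-d$ members, $d\ge1$, use only low. In a block with $w+d$ members, use only high. In both cases, setting that gain to zero gives a coefficient $1+O(\epsilon)$ and $\Psi=-2\epsilon(d-1/4)+O(\epsilon^2)$. The members' residuals are $1+2\epsilon+O(\epsilon^2)$ in the first case and $1-2\epsilon+O(\epsilon^2)$ in the second. When $\Pi=0$, every other gain of the block is at most
\begin{equation}\label{eq:rest}
\Psi+\epsilon d+O(\epsilon^2)\le-\epsilon/2+O(\epsilon^2).
\end{equation}

In the filler block, use only the cutoff equal to the $(K+1)$th smallest tag, with the coefficient $1+O(\epsilon)$ that makes its gain zero. The members' residuals are $1+O(\epsilon)$, so the other cutoffs have negative gains by \eqref{eq:cutoff}. Exactly $K$ members have residual above $1+\epsilon$, and the others have residual $1-2\epsilon$.

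With zero slack we have $\Pi=0$, so these choices together solve \eqref{eq:nnls}. Apart from the anchors, the absolute residuals in decreasing order are: $N_+$ values above $1+\epsilon$, then $N_T$ values equal to $1+\epsilon^2/4$, then $N_S$ values equal to $1$, and then values below $1-\epsilon$. By (ii),
\begin{equation}\label{eq:rank}
\#\{\text{anchors}\}+N_++\max(N_S,N_T)\le k-\nu/5 .
\end{equation}
So each of the first $N_++N_T$ points, taken as the test point, lies outside $\hat C$.

\emph{Step 4: balanced source members are cut off.}
Take a member of a balanced source block as the test point. Let $m$ be the number of copies of the switch, and put
\[
\Pi_*=-\frac54w\epsilon^4,\qquad u=\frac1J\Big(\frac{N_T}{2w}-\frac{\Pi_*}{m}\Big)\in(0,1),\qquad r_*=1-\frac{\epsilon^2}8+\frac{J\Pi_*}{\epsilon}.
\]
Consider the candidate $y_*=r_*-\epsilon u$. In the test point's block, give null the coefficient $1-u$, and give $u/(w-1)$ to the trap of each of the other $w-1$ members. In every balanced target block, give null and drop the coefficient $1/2$ each. Leave all other blocks at rest and the slack at zero.

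Then $\Pi=\Pi_*<0$, and $\Psi=0$ in the modified blocks. The traps cancel on the other $w-1$ members, whose residuals remain $1$. The test residual is $r_*$. The balanced target members have residual $1-\epsilon^2/4$. Substitution shows that the traps and drops in use have gain zero. The other traps in the test point's block have $\rho_a<1$, and hence negative gain. Low and high have negative gains in the modified blocks, because $\sigma=w+O(\epsilon^2)$ there. In the resting blocks, $\Pi_*$ lowers the trap gains and raises the drop gains by $O(\epsilon^4)$, which is harmless by \eqref{eq:rest}. We have thus found a solution at $y_*$.

Since $r_*=1-\epsilon^2/8+O(\epsilon^3)$, the test residual now exceeds those of all balanced target members. By \eqref{eq:rank}, its rank is at most $k-\nu/5$. Also $r_*>0$ and $y_*<1=Y$. So, after the rescaling in Lemma~\ref{lem:anchor}, $y_*$ cuts off $Y$.

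\emph{Step 5: the homotopy is sparse.}
Take any observation other than an anchor as the test point. Each selector and the switch occur among the training points, so \eqref{eq:nnls} is coercive, uniformly in $\epsilon\le1$. The solutions without the test point, and their predictions, are therefore bounded in terms of $N$. Choose $B=B(N)$ larger than the absolute values of these predictions and of all responses. For candidates in $[-B,B]$ the solutions are again bounded in terms of $N$. We show that one of them is sparse.

The slack condition gives $\Pi\le0$. Consider a source block of which the test point is neither a member nor a selector. Its coefficients solve a problem of the form \eqref{eq:nnls} on its own members and selector, with $J\Pi$ added to the trap entries of $c$. The resting solution solves the same problem, with strictly negative trap gains. Gains are unique, so this block uses no traps.

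At most one source block remains. In it, the traps of absent tags have identical columns and identical entries of $c$, so they can be merged. Hence $2w+1$ traps suffice.

The training members of the filler block have residuals $1+O(\epsilon)>0$. Split the range of $t$ at the tag of the test point, if that point is a filler member. On each part, \eqref{eq:cutoff} shows that $g_t$ is concave, with a strict kink at each training tag. The cutoffs with zero gain therefore form an interval with no tag in its interior. On that interval the columns and the entries of $c$ are affine in $t$, so the coefficients can be moved to its two ends. Hence four cutoffs suffice.

Counting the slack and the anchor variable, we have used at most $8J+2w+7\le s$ variables. There are finitely many possible samples, so one choice of $\epsilon$, and then of $\kappa$, works for all of them and for all candidates in $[-B,B]$. By the choice of $B$, the test residual vanishes somewhere in this range but not at its ends. Since it is monotone, the rescaled range contains $\hat y$ as well as $Y$. Thus $E_s$ holds, and $P(E_s)\ge1-O(\log n/n)$.

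By Steps 3 and 4, on a typical sample at least $N_++N_T+N_S\ge k+\nu/5$ choices of the test point give both $Y\notin\hat C_0$ and $E_s$. By symmetry, $P(Y\notin\hat C_0,E_s)\ge\alpha+\nu/(5N)-O(1/n)$.
\end{proof}

\begin{remark}
By \eqref{eq:rank}, the same points are lost if the search continues until the rank first falls to $k-\nu/5$ or below. For polynomial $p$ and $s\ge\sqrt n\log n$, the order of the margin in Corollary~\ref{cor:rule} can therefore be reduced by at most a logarithmic factor.
\end{remark}

\subsection{Exchangeable data}

Both upper bounds used observations beyond the given $N$. The next example shows that such a use of independence cannot be avoided.

\begin{theorem}\label{thm:exch}
Let $k\ge3$, $p\ge n$ and $\lambda>0$. There is an exchangeable distribution of the $N$ points for which $P(E_2)\ge1-2/N$ and $P(Y\in\hat C_0)\le2/N$.
\end{theorem}

\begin{proof}
In \eqref{eq:nnls}, take points $j=0,\dots,n-1$ with responses $y_j=j$, and variables $l=1,\dots,n-1$. Put
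\[
a_l=(8N)^{N-l},\qquad b_l=4\Big(a_l^2+\sum_{j>l}j^2\Big)\le8a_l^2 .
\]
Variable $l$ equals $a_l$ at point $0$, $-b_l$ at point $l$, $j$ at each point $j>l$, and zero elsewhere. Choose $c$ so that
\[
g_l=b_l\big(l-\tfrac14-r_l\big)-\sum_{j>l}j(j-r_j)+a_lr_0 .
\]
Add one anchor by Lemma~\ref{lem:anchor}, pad with zero columns, and permute the $N$ points uniformly at random.

Suppose the test point is $i\in\{1,\dots,n-1\}$. For candidates in $[i-1/4,i]$, the solution is $\beta=0$. For the candidate $y=i-(1+t)/4-b_it$ with $t\ge0$, take $\beta_i=t$ and all other coefficients zero. The residuals are
\[
r_0=-a_it,\qquad r_j=j\ \ (0<j<i),\qquad r_i=i-\frac{1+t}4,\qquad r_j=j(1-t)\ \ (j>i).
\]
The definition of $b_i$ gives $g_i=0$. For $l<i$ we have $g_l\le-b_l/4$. For $l>i$ we have $g_l\le-b_l/4+t(lb_l-a_la_i)<0$, because $a_i\ge8Na_l$. So this is a solution.

The test residual changes sign at $t=4i-1$. Choose $\kappa$ so that Lemma~\ref{lem:anchor} applies for all $i$ and all $t\le4N$. Then the Lasso has a $2$-sparse solution everywhere between $\hat y$ and $Y$. At $t=1$ the test residual is $i-1/2$, which exceeds every other absolute residual except possibly those of point $0$ and the anchor. This candidate has rank at most $3$, so it cuts off $Y$.
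\end{proof}

\section{Discussion}\label{sec:discussion}

The full conformal set is unaffected by overfitting, because it treats the test point and the training points alike. Early stopping gives up this symmetry. Theorem~\ref{thm:root} bounds the resulting loss by the amount that a sparse model can overfit. Theorem~\ref{thm:lower} shows that this amount can be lost, up to a logarithmic factor, when $s\ge\sqrt n\log n$. Theorem~\ref{thm:quad} shows that it cannot be lost when the fits are very sparse.

We have not determined the rate for $s$ below $\sqrt n$, where the two sides of \eqref{eq:summary} differ. We conjecture that $s^{3/2}/n$ is correct there, up to logarithmic factors. We also do not know whether the logarithm in Theorem~\ref{thm:root} is needed, and we have not tried to reduce the dimension $n^4$ in Theorem~\ref{thm:lower}.

The examples are adversarial and do not contradict the good coverage observed by \citet{Lei19}. In particular, the iid example relies on many nearly equal residuals. The constants in our upper bounds have not been optimized, so Corollary~\ref{cor:rule} identifies the order of a safe margin and not a practical value. Finally, the tuning parameter was fixed throughout. The comparison of optimal values behind Theorem~\ref{thm:root} does not apply directly when $\lambda$ is tuned again for each candidate, and that case remains open.

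\end{document}
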